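# Strongly biased random satisfiability: The cost of refutation near the threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In biased random $K$-SAT each literal is negated with probability $p$, and the threshold density is of order $p^{1-K}$. We ask how the cost of proving unsatisfiability depends on $p$ when $p$ may decrease with the number $N$ of variables. We fix $K\ge3$ and assume $p\le1/2$ and $pN\to\infty$. At the hardest density the cost for backtracking and for resolution is $\exp(\Theta(pN))$. For these methods the easy–hard crossover therefore lies at $p$ of order $(\ln N)/N$. For $p=N^{-\gamma}$ with $(K-2)/(2K-2)<\gamma<1$, a spectral algorithm refutes the formula in polynomial time at a constant multiple of the threshold. For the same $p$ and sufficiently large $K$, there is a window of lower densities where the formula is unsatisfiable but at least as hard to refute as unbiased random 3-SAT of constant density on $\Theta(pN)$ variables.

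## I. Introduction

Random $K$-SAT is a standard source of formulas whose unsatisfiability is difficult to prove. At any constant clause density $\alpha$ above the threshold, resolution needs exponentially many steps [1,2]. Feige's hypothesis [3] asserts that no polynomial algorithm refutes random 3-SAT at constant density. Spectral algorithms succeed at densities around $N^{K/2-1}$ [4,5], far above the threshold, and the sum-of-squares (SOS) method cannot do essentially better in constant degree [6].

Ramezanpour and Moghimi-Araghi [7] proposed to interpolate between trivial and hard formulas by negating each literal with probability $p$. They predicted a threshold of order $p^{1-K}$, and for $K=3$ they found numerically no replica symmetry breaking below $p\approx0.17$. Larsson and Markström [8] proved the predicted order of the threshold. The model has also been studied on trees [9]. Random Horn formulas [10] are a related ensemble with a preferred sign, but they are easy at every density.

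These works concern the existence and the structure of solutions. Here we ask about the other side of the transition: *how small must $p$ be, as a function of $N$, before unsatisfiability near the threshold becomes easy to prove?*

No fixed $p$ is small enough for resolution, because a biased formula is contained in an unbiased one of density $2^K\alpha$. This comparison does not give the right dependence on $p$. For $\alpha$ of order $p^{1-K}$, the larger formula has refutations of size $N^{O(1)}\exp(O(Np^{(K-1)/(K-2)}))$ [11]. For $K=3$ the comparison therefore says nothing once $p<N^{-1/2}$.

We obtain three results, for fixed $K\ge3$, $p\le1/2$ and $pN\to\infty$. Write $d=K\alpha(1-p)p^{K-1}$ for the rescaled density, and put $\gamma_K=(K-2)/(2K-2)$.

1. A backtracking search decides the formula at every density with $\exp(O(pN))$ nodes. At a suitable density of order $p^{1-K}$, the formula is unsatisfiable and every resolution refutation has size $\exp(\Omega(pN))$.

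2. Let $K$ be sufficiently large and $p\le N^{-4/K}$. For $3\ln\ln K\le d\le\frac13\sqrt{\ln K}$ the formula is unsatisfiable, and refuting it is at least as hard as refuting unbiased random 3-SAT of constant density on $\Theta(pN)$ variables. In particular SOS needs degree $\Omega(pN)$.

3. Let $p=N^{-\gamma}$ with $\gamma_K<\gamma<1$. For fixed $d\ge C_0K^2$, where $C_0$ is an absolute constant, the formula can be refuted in polynomial time. For $0<\gamma<\gamma_K$, SOS needs degree $N^{\Omega(1)}$ at every fixed $d$. For $K=3$ the boundary is $p=N^{-1/4}$.

Thus, for large $K$ and $\gamma_K<\gamma<1$, Feige's hypothesis implies that the UNSAT phase has both a hard and an easy part within a constant factor of the threshold.

Section II defines the model, and Section III bounds the threshold from above. Sections IV and V treat backtracking and resolution. Section VI gives the reduction and Section VII the spectral algorithm. Section VIII collects the results and the remaining questions.

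## II. The model and the refutation problem

A random clause consists of $K$ distinct variables chosen uniformly from $x_1,\dots,x_N$, each negated independently with probability $p$. The formula $F$ has a Poisson number of independent clauses, with mean $\alpha N$. A formula of lower density can be regarded as a subformula of one of higher density.

Throughout, $K\ge3$ is fixed, $p=p(N)\le1/2$ and $pN\to\infty$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. We put
$$n=\frac{pN}{1-p},\qquad d=K\alpha(1-p)p^{K-1},\qquad c=\frac dK .\tag{1}$$
Note that $pN\le n\le\min(2pN,N)$.

We identify an assignment with its set $S$ of *false* variables. A clause is written $A\to B$, where the *body* $A$ is its set of unnegated variables and the *head* $B$ is its set of negated variables. It is violated exactly when $A\subseteq S$ and $B\cap S=\emptyset$. Its *type* is $|A|$, and clauses of type 0 are called *roots*.

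The numbers of clauses with different bodies are independent Poisson variables. Given these numbers, the heads are independent, and each is uniform among the sets of the right size outside its body. A body of size $j$ occurs with mean multiplicity
$$\mu_j=cn\Big(\frac Nn\Big)^j\frac{(K)_j}{(N)_j},\tag{2}$$
where $(a)_j$ is the falling factorial. In particular
$$\mu_0=cn,\qquad\mu_1=d,\qquad\mu_2\le Kd/n,\qquad\mu_K\ge cK!\,n^{1-K}.$$
The mean number of clauses whose body lies in a given set of size $t$ is
$$\sum_j\binom tj\mu_j\le cn\,(1+t/n)^K.\tag{3}$$

A *refutation algorithm* never declares a satisfiable formula unsatisfiable, and w.h.p. declares the random formula unsatisfiable. Algorithms may be randomized and know $K$, $p$ and $\alpha$. By *Feige's hypothesis* we mean the statement that unbiased random 3-SAT has no polynomial-time refutation algorithm, in this sense, at any constant density.

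## III. First moment method

We need explicit densities at which $F$ is unsatisfiable, valid when $p$ depends on $N$. We count solutions that are minimal under inclusion, following [12]. A refined first moment bound for biased formulas was given in [8].

**Lemma 1.** *The formula $F$ is w.h.p. unsatisfiable in each of the following cases:*

*(a) $d\ge\ln(3K/2)$ and $p\le p_0$, where $p_0=p_0(K)>0$;*

*(b) $K$ is sufficiently large, $d\ge3\ln\ln K$ and $p\to0$.*

*Proof.* By monotonicity we may take equality in the conditions on $d$. The empty set is a solution with probability $e^{-cn}$, so consider a set $S$ of size $t=\tau n\ge1$.

If $S$ is a minimal solution, then for every $x\in S$ there is a clause with $A\subseteq S\setminus\{x\}$ and $B\cap S=\{x\}$. For a given $x$, the mean number of such clauses is at most
$$\sum_j\binom{t-1}j\mu_j\frac{K-j}{N-j}\le\frac{dn}N(1+\tau)^{K-1}.$$
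The mean number of clauses violated by $S$ is
$$V(t)=cn\sum_j\binom Kj\Big(\frac Nn\Big)^j\frac{(t)_j(N-t)_{K-j}}{(N)_K}.$$
These $t+1$ families of clauses are disjoint, hence independent. Put $z=c(1+\tau)^K/\tau$. Since $\binom Nt\le(eN/t)^t$, the expected number of minimal solutions of size $t$ is at most
$$(eKz)^te^{-V(t)}.\tag{4}$$

For $\tau\ge1$ the term $j=K$ gives $V(t)\ge ct\tau^{K-1}/2$. So (4) is at most $e^{-t}$ for $\tau\ge\tau_0(K)$, and these sizes contribute $o(1)$.

For $\tau\le\tau_0$ and any $\eta>0$, we have $V(t)\ge(1-\eta)zt$ once $p$ is small enough and $N$ is large. Suppose that all relevant sizes have $z\ge z_0>1$, where
$$z_0-\ln z_0>1+\ln K.\tag{5}$$
The function $\ln(eKz)/z$ decreases for $z\ge1$, so we can choose $\eta$ with $\ln(eKz)\le(1-2\eta)z$ for all $z\ge z_0$. Then (4) is at most $e^{-\eta zt}\le e^{-\eta cn}$, and the sum over $t\le\tau_0n$ tends to zero. It remains to find $z_0$.

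(a) The minimum of $z$ is attained at $\tau=1/(K-1)$ and equals $d(K/(K-1))^{K-1}\ge9d/4$. For $z_0=9d/4$, condition (5) reads $5d/4-\ln(3d/2)>1$. This holds for $d\ge3/2$, and $\ln(3K/2)>3/2$.

(b) W.h.p. there are $(1+o(1))cn$ roots. The expected number of intersecting pairs of roots is $O(n^2/N)=o(n)$. So w.h.p. at least $cn/2$ roots are pairwise disjoint, and every solution has $\tau\ge d/(2K)\ge1/(K-1)$. In this range
$$z\ge2\big(1+d/(2K)\big)^K\ge2e^{d/3}=2\ln K.$$
For large $K$, the value $z_0=2\ln K$ satisfies (5). ∎

## IV. Backtracking

We use the familiar bounded search tree for finding a solution with few false variables. Fix an order on all possible clauses and start from $S=\emptyset$. At a node $S$, proceed as follows.

- If $S$ violates a clause of type $K$, backtrack.
- If $S$ violates no clause, output it.
- Otherwise take the first violated clause $A\to B$, and try $S\cup\{b\}$ for each $b\in B$.

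If $S$ is contained in a solution, then either $S$ is a solution or one of its children is contained in the same solution. So the search decides $F$.

**Theorem 2.** *There is $C=C(K)$ such that, at any density $\alpha=\alpha(N)$, the search w.h.p. visits at most $e^{CpN}$ nodes. Moreover, w.h.p. $F$ is either satisfiable or has a tree-like resolution refutation of size at most $e^{CpN}$.*

*Proof.* Each node has at most $K$ children, so for the first claim it suffices to show that the depth is $O(n)$. Let $c_0=c_0(K)$ be a small constant.

Suppose $c\le c_0$, and put $t=\lfloor n\rfloor$. Fix a sequence of $t$ child indices and follow that branch. At each node reveal only the clauses whose body lies in the current set. Each step reveals new bodies, whose total intensity depends only on the depth. By (3), the number of clauses revealed is therefore dominated by a Poisson variable of mean $2^Kcn$.

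A branch of length $t$ uses $t$ distinct clauses, because a used clause stays satisfied. So the branch exists with probability at most $(e2^Kc_0n/t)^t\le(2K)^{-t}$. A union bound over the $K^t$ sequences shows that w.h.p. the depth is less than $t$.

Suppose $c>c_0$. Build the tree without the clauses of type $K$. It contains the actual search tree and has at most $K^t$ nodes of depth $t$. The clauses of type $K$ are independent of this tree. So the probability that some node of depth $t$ violates none of them is at most
$$K^t\exp\big(-c_0n^{1-K}(t)_K\big).$$
This is at most $e^{-t}$ for $t=\lceil C'n\rceil$ with $C'=C'(K)$ large.

Finally, let $F$ be unsatisfiable. Working up from the leaves, we derive at each node $S$ a subclause of $\bigvee_{x\in S}x$. At a leaf we take the violated clause of type $K$. At an inner node, if the clause of some child $S\cup\{b\}$ omits $b$, we reuse it. Otherwise we resolve $A\to B$ with the clauses of all the children. At $S=\emptyset$ we obtain the empty clause. ∎

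## V. Resolution

We now show that the exponent $pN$ cannot be improved. The same argument gives an algorithm at low density.

**Theorem 3.** *There are positive constants $C$ and $d_0$, depending only on $K$, with the following properties.*

*(a) At some density $\alpha\le Cp^{1-K}$, w.h.p. $F$ is unsatisfiable and every resolution refutation has at least $e^{pN/C}$ clauses. For $p\le p_0$ one can take $d=\ln(3K/2)$.*

*(b) For $d\le d_0$, a polynomial-time algorithm w.h.p. finds a solution.*

In particular the threshold has order $p^{1-K}$ also when $p$ depends on $N$.

We use the method of Ben-Sasson and Wigderson [2]. They proved that if every refutation of a formula with $v$ variables and clauses of length at most $K$ contains a clause of width at least $w>K$, then every refutation has size $\exp(\Omega((w-K)^2/v))$. To obtain the exponent $n$, we must first restrict $F$ to $O(n)$ variables without making it easy.

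Until the last two paragraphs of the proof we take $d=\ln(3K/2)$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line.

*Pointers.* Let $D(x)$ be the number of clauses with body $\{x\}$. These numbers are independent Poisson variables of mean $d$. Give each clause $\{x\}\to B$ a *pointer* from $x$ to an element of $B$ with the least value of $D$, breaking ties by index. Give each root three pointers, to three distinct variables chosen at random from it.

Let $\xi$ be the minimum of $K-1$ independent Poisson variables of mean $d$. We claim that $\mathbb E\xi<1$. Put $u_i=\Pr(\xi\ge i)$. Poisson tails are log-concave, so $u_{i+1}/u_i\le u_2/u_1$ for $i\ge1$. Also
$$u_1=\Big(1-\frac2{3K}\Big)^{K-1}\le e^{-4/9}<0.642,\qquad\frac{u_2}{u_1}=\Big(1-\frac{2d}{3K-2}\Big)^{K-1}<0.342.$$
The last ratio is $0.325\ldots$ for $K=3$, and is at most $e^{-3d/5}\le6^{-3/5}$ for $K\ge4$. Hence $\mathbb E\xi=\sum_{i\ge1}u_i<0.642/0.658<1$.

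Choose $0<\kappa\le\theta$ with $\mathbb Ee^{\theta(\xi-1)}<e^{-\kappa}$. Condition on $D$ and on the number of roots, which is w.h.p. at most $2cn$. When pointers are revealed one at a time, the target $\pi$ of the next pointer satisfies, given the past,

- $\Pr(\pi=y)\le K/N$ for each variable $y$;
- $\mathbb Ee^{\theta(D(\pi)-1)}\le e^{-\kappa}$ for a pointer of a clause of type 1;
- $\mathbb Ee^{\theta(D(\pi)-1)}\le C$ for a pointer of a root.

The last two statements hold w.h.p. over $D$. They follow from the law of large numbers for averages over $(K-1)$-subsets and over single variables.

For a set $J$ of roots, let $U_J$ be the set of variables reachable from $J$ along pointers. Let $U$ be this set when $J$ consists of all roots. Explore $U_J$ by revealing first the $3h$ pointers of $J$, where $h=|J|$, and then the pointers of each newly reached variable. A pointer to a variable already reached is a *collision*. Let $P_J$ be the number of pointers revealed and $X_J$ the number of collisions. Then
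$$\Pr(P_J=s,\ X_J\ge a)\le C^he^{-\kappa s}\frac{(Ks^2/N)^a}{a!}.\tag{6}$$

To see this, let $Z_i$ be the number of new pointers created at step $i$. It is zero at a collision and $D(\pi)$ otherwise. On the event $P_J=s$ we have
$$e^{3\theta h}\prod_{i\le s}e^{\theta(Z_i-1)}=1.$$
Prescribe $a$ collision steps, in at most $s^a/a!$ ways, and take conditional expectations successively. A prescribed step contributes at most $e^{-\kappa}Ks/N$. Any other step contributes at most $e^{-\kappa}$, or at most $C$ if it is among the first $3h$. This proves (6). Taking $a=0$ and all the roots shows that w.h.p. $|U|\le Cn$.

*Conflicts.* For every clause of type at least 2 whose body lies in $U$, choose a random pair from its body. These pairs form a multigraph $G$ on $U$. Condition on the clauses of types 0 and 1 and their pointers, with $|U|\le Cn$. The edge multiplicities of $G$ are then independent Poisson variables with mean at most
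$$\sum_{j\ge2}|U|^{j-2}\mu_j\le C/n.$$
Let $Y_J$ be the number of edges of $G$ inside $U_J$. If $P_J=s$, the conditional probability of $Y_J\ge b$ is at most $(Cs^2/n)^b/b!$.

Take $q=\lceil5h/4\rceil$. Combine this estimate with (6), sum over $a+b=q$, and use $N\ge n$. We get
$$\Pr(X_J+Y_J\ge q,\ |U|\le Cn)\le C^h\sum_se^{-\kappa s}\frac{(Cs^2/n)^q}{q!}\le\Big(\frac{Ch}n\Big)^q.$$
There are at most $(2ecn/h)^h$ sets $J$ of size $h$. For small $\varepsilon=\varepsilon(K)>0$, the sum $\sum_{1\le h\le\varepsilon n}(C(h/n)^{1/4})^h$ tends to zero. So w.h.p.
$$X_J+Y_J<\tfrac54|J|\qquad\text{whenever }1\le|J|\le\varepsilon n.\tag{7}$$

The exploration splits the revealed pointers into $3|J|$ families, one descending from each root pointer $v$. Let $T_v$ be the set of variables first reached by the family of $v$. These sets are disjoint. Call $v$ *clean for $J$* if its family contains no collision and no edge of $G$ inside $U_J$ has an end in $T_v$. In that case $T_v$ contains the target of $v$ and is closed under pointers.

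A collision spoils one family and an edge spoils at most two. By (7), more than $|J|/2$ root pointers are clean.

*Width.* Call $S\subseteq U$ *admissible* if it is closed under pointers and spans no edge of $G$. An admissible set satisfies every clause of positive type. Say that $S$ *serves* a root if it contains the target of one of its three pointers. A served root is satisfied.

Let $F'$ be $F$ with all variables outside $U$ set to true. For a clause $\Gamma$ on $U$, let $\nu(\Gamma)$ be the least size of a set $J$ of roots such that every admissible set serving all of $J$ satisfies $\Gamma$. The clauses of $F'$ have $\nu\le1$, and $\nu$ is subadditive under resolution. The empty clause has $\nu\ge1$, because the empty set is admissible.

We claim that a clause $\Gamma$ of width $w$ satisfies
$$\nu(\Gamma)+w\le\varepsilon n\quad\Longrightarrow\quad\nu(\Gamma)\le8w.\tag{8}$$
Let $J$ attain $\nu(\Gamma)$, and suppose that $|J|>8w$. Choose a set $J_\Gamma$ of at most $w$ roots from which all variables of $\Gamma$ are reachable, and put $J'=J\cup J_\Gamma$.

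More than $4w$ pointers are clean for $J'$. At most $3w$ of them belong to $J_\Gamma$, and at most $w$ have a variable of $\Gamma$ in $T_v$. So some root $R\in J$ has a clean pointer $v$ for which $T_v$ avoids $\Gamma$.

By minimality of $J$, some admissible $S$ serves $J\setminus\{R\}$ and falsifies $\Gamma$. The set $(S\cap U_{J'})\cup T_v$ is admissible, serves $J$, and agrees with $S$ on the variables of $\Gamma$. This contradicts the choice of $J$ and proves (8).

Suppose now that $F'$ has a refutation of width $w$, with $1\le w\le\varepsilon n/17$. By induction every clause in it has $\nu\le8w$: a resolvent has $\nu\le16w$, and then (8) applies. For the empty clause, (8) gives $\nu=0$, a contradiction.

Thus $F'$ needs width greater than $\varepsilon n/17$, and it has at most $Cn$ variables. Restriction does not increase the size of a refutation. So every refutation of $F$ has size $e^{\Omega(n)}$. With Lemma 1(a), this proves (a) for $p\le p_0$.

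For $p>p_0$ take $\alpha=p_0^{-K}$. The expected number of solutions is at most $2^Ne^{-N}$. Also, $F$ is contained in an unbiased random formula of constant density $2^K\alpha$, whose refutations w.h.p. have size $e^{\Omega(N)}$ by the theorem of Chvátal and Szemerédi [1]. This completes (a).

For (b), put $d_0=\min\{\ln(3K/2),K\varepsilon/2\}$. The algorithm adds random clauses to raise $d$ to $\ln(3K/2)$, and constructs the pointers and $G$. The set $J$ of original roots w.h.p. has size at most $\varepsilon n$. Find a pointer $v$ that is clean for $J$, remove its root from $J$, and repeat. The union of the sets $T_v$ found in this way is admissible and serves all original roots, so it solves the original formula. ∎

## VI. Reduction from unbiased 3-SAT

For large $K$ the difficulty is not peculiar to resolution. As in the classical reduction from SAT to vertex cover, we represent a Boolean variable by a pair of vertices. We choose the pairs so that all clauses of types 0, 1 and 2 become tautologies. The bodies of the remaining clauses then form an *unbiased* random formula.

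**Theorem 4.** *There is $K_0$ with the following property. Let $K\ge K_0$ and $p\le N^{-4/K}$, fix $0<d\le\frac13\sqrt{\ln K}$, and put $n'=\lceil2cn\rceil$. There is a randomized algorithm, polynomial in $N$, that takes a 3-SAT formula $\Phi$ on $n'$ variables and either fails or outputs a $K$-SAT formula on $N$ variables, such that:*

*(i) if $\Phi$ is satisfiable, then any output is satisfiable;*

*(ii) if $\Phi$ is unbiased random 3-SAT of density $K$, then the algorithm w.h.p. does not fail, and its output is within $o(1)$ of $F$ in total variation.*

*Moreover, w.h.p. every SOS refutation of $F$ has degree $\Omega(pN)$.*

*Proof.* In the first stage we ignore $\Phi$ and sample the clauses of types 0, 1 and 2 from their true distribution. We keep a set $U$, initially empty, and a queue, initially holding the roots. A variable is *fresh* if it has not appeared in the head of a previously processed clause. Put $g=\lfloor K/3\rfloor$.

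At step $i$, remove a clause from the queue and take two disjoint groups of $g$ fresh variables from its head. For each $x$ in the first group, count the clauses with body $\{x\}$ or $\{x,u\}$, where $u\in U$. Let $a_i$ minimize this count. Add $a_i$ to $U$, and add its counted clauses to the queue. Then do the same with the second group and the updated $U$, obtaining $b_i$.

Let $m$ be the number of steps until the queue is empty. The algorithm fails if some head has too few fresh variables, or if $m$ is not between $n'/3$ and $n'$.

To analyse this stage, reveal a head only when its clause is processed. During the first $n'$ steps, at most $Kn'=O(pN)$ variables are not fresh. A new head contains more than $K/4$ of them with probability $O(p^{K/4})=O(1/N)$. Since $n'=o(N)$, w.h.p. every head has at least $K-2-K/4\ge2g$ fresh variables.

The bodies examined for a group have not been examined before. So the $g$ counts are independent Poisson variables, with mean
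$$\mu_1+|U|\mu_2\le d+4d^2+o(1)\le\Lambda:=\tfrac12\ln K.$$
The minimum of $g$ independent Poisson variables of mean $\Lambda$ has expectation at most $\Lambda(1-K^{-1/2})^{g-1}$. For large $K$ this is less than $1/10$. Hence w.h.p. at most $n'/4$ clauses join the queue in the first $n'$ steps. The queue starts with $(1/2+o(1))n'$ roots, so w.h.p. the stage does not fail.

Let $y_1,\dots,y_{n'}$ be the variables of $\Phi$, and consider the substitution
$$a_i=y_i,\qquad b_i=\bar y_i\quad(i\le m),\qquad x=\text{true}\quad(x\notin U).\tag{9}$$
A clause whose body is not contained in $U$ becomes true. Every clause of type at most 2 whose body is contained in $U$ has been processed. It contains some $\bar a_i\vee\bar b_i$, and so becomes a tautology.

In the second stage we generate the clauses of types $j\ge3$. Those whose body is not contained in $U$, or contains a pair $\{a_i,b_i\}$, are sampled from their true distribution. Under (9) they become true.

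Under (9), the remaining bodies of size $j$ correspond bijectively to the $2^j\binom mj$ clauses of length $j$ on $y_1,\dots,y_m$. Their total intensity is $L_j=2^j\binom mj\mu_j$. By (3), for large $N$,
$$\sum_{j\ge3}L_j\le cn(1+2m/n)^K\le n'e^{4d}.$$
For random $\Phi$, the number of clauses of $\Phi$ on $y_1,\dots,y_m$ is Poisson with mean
$$L=Kn'\binom m3\Big/\binom{n'}3\ge Kn'/28.$$
For large $K$ we have $e^{4d}\le K/28$, so $\sum_jL_j\le L$.

Treat these clauses of $\Phi$ independently. Give each one length $j$ with probability $L_j/L$, and discard it with the remaining probability. Extend a retained clause by $j-3$ uniformly random literals on further distinct variables among $y_1,\dots,y_m$. Translate the result into a body, and add a uniform head. By Poisson thinning, the clauses produced have exactly the required distribution, given the first stage. This proves (ii).

Under (9), every output clause is true or contains a clause of $\Phi$. This proves (i).

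The same substitution turns an SOS refutation of the output into one of $\Phi$, raising the degree by at most $O(K)$. Unbiased random 3-SAT of constant density on $n'$ variables w.h.p. needs SOS degree $\Omega(n')$ [6,13]. ∎

By Lemma 1(b), these formulas are w.h.p. unsatisfiable when $d\ge3\ln\ln K$. If $p=N^{-\gamma}$ with $4/K\le\gamma<1$, then $N$ is polynomial in $n'$, and $n'$ takes all large integer values. A polynomial-time refutation algorithm for $F$ would then contradict Feige's hypothesis.

## VII. Spectral method

Goerdt and Krivelevich [4] refute unbiased formulas by using the all-positive clauses to bound $|S|$ from above, and the all-negative clauses to bound it from below. Here there are only $O(pN)$ all-negative clauses, far too few for the second task. We use the expansion of the clauses of type 1 instead.

**Theorem 5.** *There are an absolute constant $C_0$ and a constant $\beta=\beta(K)$ with the following property. Fix $d\ge C_0K^2$, and let $p\le N^{-\eta}$ for some fixed $\eta>0$. Then $F$ has a refutation algorithm running in time $N^{O(r)}$, where*
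$$r=2K+\big\lceil Np^{1/\gamma_K}(\ln N)^\beta\big\rceil.$$
*In particular, the time is polynomial for $p=N^{-\gamma}$ with $\gamma_K<\gamma<1$.*

We use two known results.

**(A)** ([14], Theorem 2.1, extending [15].) Let $Q$ be the adjacency matrix of the random graph $G(N,\lambda/N)$. With probability at least $1-1/N$ the following holds. Delete all edges at any set of at most $10N/\lambda$ vertices. If the resulting graph has adjacency matrix $Q'$ and maximum degree $\lambda'$, then $\|Q'-\mathbb EQ\|\le C(\sqrt\lambda+\sqrt{\lambda'})$, where $C$ is absolute.

**(B)** ([16,17], in a weakened form.) There is $\beta'=\beta'(K)$ with the following property. Let $2K\le r\le N/\beta'$ and $0<\delta<1/2$. Given a $K$-uniform hypergraph $H$ with signs $\sigma_e=\pm1$, one can compute in time $N^{O(r)}$ a valid upper bound on
$$\max_{u\in\{\pm1\}^N}\ \sum_{e\in H}\sigma_e\prod_{a\in e}u_a.$$
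If $|H|\ge N(N/r)^{K/2-1}(\delta^{-1}\ln N)^{\beta'}$ and the signs are independent and uniform, this bound is at most $\delta|H|$ with probability $1-N^{-\Omega(1)}$.

*Proof of Theorem 5.* We first certify that every solution has $|S|\ge N/(4K)$.

Order the head of each clause of type 1 at random. For $1\le\ell\le K-1$, let $G_\ell$ be the multigraph that joins the body of each such clause to the $\ell$th variable of its head. The edge multiplicities of $G_\ell$ are independent Poisson variables of mean $2d/(N-1)$.

Let $Z_0$ consist of the variables that have degree above $4d$ in some $G_\ell$, lie on a multiple edge of some $G_\ell$, or are the body of fewer than $3d/4$ clauses. The expected number of multiple edges is bounded, and the empirical degree distributions converge to Poisson laws. So w.h.p.
$$|Z_0|\le(Ke^{-d/32}+o(1))N\le N/d.$$
Delete $Z_0$. Then repeatedly delete any variable $x$ that has fewer than $d/2$ clauses $\{x\}\to B$ with $B$ inside the remaining set. Let $W$ be the set that is left.

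Suppose the second deletion removes $\lceil N/d\rceil$ variables, and let $Z$ be the set of all variables deleted up to that moment. Then $|Z|\le3N/d$, and at least $N/4$ clauses of type 1 have their body in $Z$ and a head meeting $Z$. For a fixed $Z$, the number of such clauses is Poisson with mean at most $9KN/d$. It reaches $N/4$ with probability at most $(36eK/d)^{N/4}\le4^{-N}$. A union bound over $Z$ shows that w.h.p. $|W|\ge N/2$.

The roots are independent of $W$, and their number tends to infinity. So w.h.p. some root has all its variables in $W$.

Let $Q_W$ be the sum of the adjacency matrices of the $G_\ell$, restricted to $W$. Apply (A) to the simple graph underlying each $G_\ell$, deleting the edges at $Z_0$, and then restrict to $W$. For large $C_0$ we obtain, w.h.p.,
$$\Big\|Q_W-\frac{2(K-1)d}N\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le CK\sqrt d<\frac d2.\tag{10}$$

The algorithm checks that this norm is at most $d/2$ and that some root lies in $W$. Suppose both checks pass, and let $S$ be a solution. The root gives $s=|S\cap W|\ge1$. Each $x\in S\cap W$ has at least $d/2$ clauses whose head lies in $W$, and each of these heads meets $S$. Evaluating the quadratic form of $Q_W$ on the indicator of $S\cap W$ gives
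$$ds\le\frac{2(K-1)d}Ns^2+\frac d2s.$$
Hence $|S|\ge N/(4K)$.

It remains to certify that every set of this size violates a clause of type $K$. Certificates of this kind are known [5,18], and we derive the form we need from (B).

Each $K$-set is the body of a clause independently with probability $\rho=1-e^{-\mu_K}$. Choose an integer $T=O(\ln N)$ with $\rho/2<2^{-T}\le\rho$. Thin these bodies to a hypergraph $H_0$ with edge probability $2^{-T}$. By adding random edges, construct
$$H_0\subseteq H_1\subseteq\dots\subseteq H_T,$$
where $H_i$ has edge probability $2^{i-T}$ and different $K$-sets are treated independently. Thus $H_T$ is complete.

Give an edge of $H_i$ the sign $-1$ if it lies in $H_{i-1}$, and the sign $+1$ otherwise. Given $H_i$, these signs are independent and uniform.

Put $\delta=(5K)^{-K}/(2T)$. W.h.p. every $H_i$ has $\Omega(Np^{1-K})$ edges, and at most $2^{i-T+1}\binom NK$ edges. The algorithm checks the upper bounds. For large $\beta$, our choice of $r$ meets the conditions of (B). So w.h.p. the algorithm also certifies the bound $\delta|H_i|$ for all $1\le i\le T$.

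The polynomials in (B) are multilinear, so these bounds hold on all of $[-1,1]^N$, and in particular at the indicator of $S$. Writing $e_i(S)$ for the number of edges of $H_i$ inside $S$, we get
$$e_i(S)-2e_{i-1}(S)\le\delta|H_i|.$$
A solution has $e_0(S)=0$, and therefore
$$\binom{|S|}K=\sum_{i=1}^T2^{T-i}\big(e_i(S)-2e_{i-1}(S)\big)\le(5K)^{-K}\binom NK.$$
For large $N$ this contradicts $|S|\ge N/(4K)$. The algorithm declares $F$ unsatisfiable only when all its checks pass, so it never errs. ∎

The exponent $\gamma_K$ cannot be lowered by any SOS algorithm of constant degree. Unbiased random $K$-SAT of density $\Delta$ w.h.p. needs SOS degree $\Omega\big(N/(\Delta^{2/(K-2)}\ln\Delta)\big)$ ([6], Theorem 1.2 and Remark 1.3). For fixed $d$, the formula $F$ is contained in such a formula with $\Delta=O(p^{1-K})$. So for $p=N^{-\gamma}$ with $0<\gamma<\gamma_K$, it needs degree $N^{1-\gamma/\gamma_K-o(1)}$. This has the same exponent as $r$ in Theorem 5.

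## VIII. Conclusion

Near its threshold, a biased formula costs as much to refute by resolution as an unbiased formula on about $pN$ variables. For every $K\ge3$, with $p\le1/2$ and $pN\to\infty$, the cost at the hardest density is $\exp(\Theta(pN))$. If $pN=O(\ln N)$, backtracking is w.h.p. polynomial at every density. If $pN/\ln N\to\infty$, there is a density at which no solver based on resolution is polynomial.

For large $K$ and $p=N^{-\gamma}$ with $\gamma_K<\gamma<1$, the results combine as follows, with $d$ fixed in each row.

| Rescaled density | Formula (w.h.p.) | Complexity |
|---|---|---|
| $d\le d_0(K)$ | satisfiable | a solution is found in polynomial time |
| $3\ln\ln K\le d\le\frac13\sqrt{\ln K}$ | unsatisfiable | SOS needs degree $\Omega(N^{1-\gamma})$, and under Feige's hypothesis there is no polynomial-time refutation |
| $d\ge C_0K^2$ | unsatisfiable | refuted in polynomial time |

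The middle row is an asymptotic statement in $K$. With our constants its window is empty until $\ln K$ is in the thousands. Whether such a window exists for $K=3$ remains open, as does the position of the change between the last two rows.

Our hardness results concern refutation. They do not decide whether replica symmetry is broken in the SAT phase at small $p$, which is the question studied numerically in [7].
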